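# Gamma processes, the Markov–Krein identity and the spectral measures of white noise operators

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 60G57; secondary 60H25, 34B20, 62F15.

*Keywords and phrases.* Brox diffusion, Dirichlet process, gamma process, Markov–Krein identity, random Schrödinger operator.

**Abstract.** We show that the spectral measure of the half-line Schrödinger operator with a Gaussian white noise potential and a Dirichlet boundary condition is a gamma process. Thus the eigenvalues, marked by the squared boundary derivatives of the normalized eigenfunctions, form an exact Poisson process, and the normalized spectral measure of a bounded energy interval is a Dirichlet process. Gamma processes are also the spectral measures of the reflected Brox diffusion with any constant drift, and of the half-line Dirac operator with isotropic white noise. The proof uses the Markov–Krein identity to separate variables in the equation for the joint law of the Weyl function at several energies. For the Schrödinger operator we obtain three further results. All mixed moments of the whole-line Green function at one point, at nonreal energies, are explicit integrals of Airy functions. The posterior distribution of the gamma process gives an exact description of the half-line eigenfunctions. Finally, if the potential is the derivative of a Lévy process, the Dirichlet spectral measure has independent increments only when that process has no jumps.

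## 1. Introduction

Let $\alpha$ be a locally finite measure on $\mathbb R$ and let $\mu$ be a gamma process with shape $\alpha$. The masses that $\mu$ gives to disjoint sets are independent, and $\mu(D)$ is a gamma variable with shape $\alpha(D)$ and unit scale. Equivalently, for $g\ge0$,

$$
\mathbb E\,e^{-\mu(g)}=\exp\Big\{-\int\log(1+g)\,d\alpha\Big\}.\tag{1}
$$

When $\alpha$ has no atoms, $\mu=\sum_j s_j\delta_{\lambda_j}$, where the points $(\lambda_j,s_j)$ form a Poisson process with intensity

$$
\alpha(d\lambda)\,s^{-1}e^{-s}ds .\tag{2}
$$

If $\theta=\alpha(D)$ is positive and finite, then $P=\mu(\cdot\cap D)/\mu(D)$ is a Dirichlet process independent of $\mu(D)$. Formula (1) then becomes the Markov–Krein identity

$$
\mathbb E\,(1+P(g))^{-\theta}=\exp\Big\{-\int_D\log(1+g)\,d\alpha\Big\}\tag{3}
$$

of Cifarelli and Regazzini (1990) and Diaconis and Kemperman (1996). James (2003) extended (3) to every positive order by means of beta-gamma processes. He worked with two operations from Lo and Weng (1989): exponential tilting, and the passage from prior to posterior.

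The identity has its roots in the moment problem and in spectral theory [see Kerov (1998)]. There a measure on the line is the datum from which an operator is reconstructed. This suggests a question. Which random differential operator has a gamma process as its spectral measure, and what do tilting and the posterior mean for that operator? Tsilevich, Vershik and Yor (2000) had also pointed to signs of a deeper link between the gamma process and Brownian motion.

One answer is the basic continuum model of one-dimensional localization. Let $W$ be a standard Brownian motion and consider

$$
\mathcal H=-\frac{d^2}{dx^2}+\sqrt2\,\dot W(x)\quad\text{on }L^2(0,\infty),\qquad u(0)=0 .\tag{4}
$$

Let $\lambda_j$ be its eigenvalues, which are dense in $\mathbb R$, and $\psi_j$ its normalized eigenfunctions. We prove that $\sum_j\psi_j'(0)^2\delta_{\lambda_j}$ is a gamma process with shape $N(\lambda)d\lambda$, where

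$$
N(\lambda)=\frac1{\pi^2\,[\mathrm{Ai}^2(-\lambda)+\mathrm{Bi}^2(-\lambda)]}.\tag{5}
$$

No limit is taken in the energy, the volume or the strength of the noise. In particular the spectral data in disjoint energy intervals are exactly independent. The correspondence is invertible, so it is an isomorphism between Wiener measure and the law of a gamma process.

Much is known about (4) at one energy. The function $N$ is the integrated density of states of Frisch and Lloyd (1960) and Halperin (1965), who solved the stationary Riccati equation by Fourier transform. Pure point spectrum is due to Minami (1989); see also Dumaz and Labbé (2022). Poisson statistics are known as a local limit on long segments [Dumaz and Labbé (2021)]. For the diffusion of Brox (1986), the law of the Riccati variable at one energy appears in Bouchaud, Comtet, Georges and Le Doussal (1990). What is new here is the joint law at all energies.

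The closest earlier result is discrete. Nakano, Trinh and Trinh (2026) showed that three families of random Jacobi matrices have Dirichlet processes as spectral measures. These matrices are high temperature limits of the classical beta ensembles, and the proof rests on the Dirichlet weights in models such as that of Dumitriu and Edelman (2002). Independent gamma weights, on a discrete spectrum with repulsion, also occur for the $\mathrm{Sine}_\beta$ operator [Valkó and Virág (2023)]. Theorem 4.1 is a continuum counterpart of the result of Nakano, Trinh and Trinh. Its proof works directly with the gamma process and uses no matrix model.

### 1.1 Preliminaries and outline

Let $\mathbb H$ be the open upper half-plane. A Herglotz function is a holomorphic map $M:\mathbb H\to\mathbb H$. It has a unique representation

$$
M(z)=\kappa+dz+\int\Big(\frac1{\lambda-z}-\frac{\lambda}{1+\lambda^2}\Big)\alpha(d\lambda),\tag{6}
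$$

with $\kappa\in\mathbb R$, $d\ge0$ and $\int(1+\lambda^2)^{-1}d\alpha<\infty$. We call $\alpha$ the measure of $M$ and put $M(\bar z)=\overline{M(z)}$. The generalized Herglotz functions are these functions together with the constants in $\mathbb R\cup\{\infty\}$.

All of our operators reduce to canonical systems

$$
X'=z\,\Omega H(x)X,\qquad x\ge0,\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},
$$

where the Hamiltonian $H$ is real, symmetric, nonnegative definite and locally integrable. Solutions satisfy

$$
\frac{d}{dx}\operatorname{Im}(X_2\bar X_1)=-\operatorname{Im}z\;X^*HX.\tag{7}
$$

Let $T_x(z)$ be the Möbius map that sends the value of $X_2/X_1$ at $x$ to its value at $0$. By (7), for $z\in\mathbb H$ the images of the closed upper half-plane under $T_x(z)$ are nested discs. We use two classical facts [Remling (2018), Chapters 3 and 5].

**(C1)** If $\int_0^\infty\operatorname{tr}H=\infty$, which is called the limit point case, the discs shrink to a point $m(z)$. This *Weyl function* is a generalized Herglotz function, and its measure is the *spectral measure*.

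**(C2)** (de Branges) Every generalized Herglotz function is the Weyl function of exactly one Hamiltonian with $\operatorname{tr}H=1$ almost everywhere.

The change of variable $\tau=\int_0^x\operatorname{tr}H$ normalizes the trace and leaves $m$ unchanged.

Section 2 derives a second order identity for gamma processes. Section 3 turns it into a statement about canonical systems driven by Brownian motion. Section 4 contains the main theorem and the formulae for Green functions. Section 5 identifies the posterior distribution with a transformation of the potential, and uses it to describe the eigenfunctions and to prove the converse.

## 2. Some results for the gamma process

Throughout this section $M$ is a Herglotz function with $d=0$ in (6), and $\mu$ is a gamma process whose shape is the measure $\alpha$ of $M$. Put

$$
m_\mu(z)=M(z)+\lim_{r\to\infty}\int_{[-r,r]}\frac{(\mu-\alpha)(d\lambda)}{\lambda-z}.
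$$

The limit exists almost surely and in $L^2$, by martingale convergence. Since $\int(1+\lambda^2)^{-1}d\mu<\infty$ almost surely, $m_\mu$ is a Herglotz function with measure $\mu$. Let $A$ be a zero-free holomorphic function on $\mathbb C\setminus\mathbb R$ with $A'/A=M$.

Given finitely many nonreal points $z_k$ and complex numbers $t_k$, define $g$, $R$ and the points $y_k$ by

$$
g(\lambda)=\sum_k\frac{t_k}{\lambda-z_k},\qquad R(\lambda)=1+g(\lambda)=\prod_k\frac{\lambda-y_k}{\lambda-z_k}.\tag{8}
$$

For such $g$ the right side of the Markov–Krein identity factorizes.

**Proposition 2.1.** *If $\operatorname{Re}g\ge0$ on $\mathbb R$, then*

$$
\Phi(t):=\mathbb E\exp\Big\{-\sum_kt_km_\mu(z_k)\Big\}=\prod_k\frac{A(y_k)}{A(z_k)}.\tag{9}
$$

*Proof.* The hypothesis forces $\operatorname{Re}g=O(\lambda^{-2})$. Hence (1), applied on $[-r,r]$, and bounded convergence give

$$
\log\Phi(t)=-\sum_kt_kM(z_k)+\int(g-\log R)\,d\alpha .\tag{10}
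$$

For $0\le\tau\le1$ the function $1+\tau g$ has no real zero. By continuity of roots we may therefore label the $y_k$ so that $y_k$ and $z_k$ lie in the same half-plane. Then, for real $\lambda$,

$$
\log R(\lambda)=-\sum_k\int_{z_k}^{y_k}\frac{d\zeta}{\lambda-\zeta},\qquad \sum_k(y_k-z_k)=-\sum_kt_k .
$$

Inserting (6) shows that the right side of (10) equals $\sum_k\int_{z_k}^{y_k}M(\zeta)\,d\zeta$. ∎

### 2.1 A second order identity

Fix real numbers $a_0,a_1,a_2$ and $b_0,b_2\ge0$. Put

$$
p(\zeta,\zeta')=a_0+a_1\frac{\zeta+\zeta'}2+a_2\zeta\zeta',\qquad q(\zeta,\zeta')=b_0+b_2\zeta\zeta',
$$

and write $p(\zeta)=p(\zeta,\zeta)$ and $q(\zeta)=q(\zeta,\zeta)$. Let $z_1,\dots,z_n\in\mathbb H$ be distinct. For $\zeta\in\mathbb H^n$ set $z_{n+k}=\bar z_k$ and $\zeta_{n+k}=\bar\zeta_k$, and let $\partial_k=\partial/\partial\zeta_k$ be the Wirtinger derivatives. Define

$$
\mathcal L=\sum_{k=1}^{2n}\big[p(\zeta_k)+z_kq(\zeta_k)\big]\partial_k+\sum_{k,l=1}^{2n}q(\zeta_k,\zeta_l)\,\partial_k\partial_l .\tag{11}
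$$

The next result says that one ordinary differential equation for the mean $M$ solves the stationary equation of $\mathcal L$ for every $n$.

**Proposition 2.2.** *Suppose that*

$$
(a_2+b_2z)M'(z)+p(M(z))+z\,q(M(z))=0,\qquad z\in\mathbb H.\tag{12}
$$

*Then $\mathbb E\,(\mathcal LF)(m_\mu(z_1),\dots,m_\mu(z_n))=0$ for all $F\in C_c^\infty(\mathbb H^n)$.*

*Proof.* The coefficients of $\mathcal L$ are quadratic and $m_\mu(z)$ is square integrable. By Fourier inversion it is enough to treat the characters

$$
F(\zeta)=\exp\Big\{-\sum_{k=1}^{2n}t_k\zeta_k\Big\},\qquad t_{n+k}=-\bar t_k .
$$

For these, $g$ is purely imaginary on $\mathbb R$, so $R$ has no real zero. By continuity in $t$ we may assume that all $t_k\ne0$ and that the $y_j$ are distinct. Indeed their discriminant is a polynomial that does not vanish at $t=0$.

*Partial fractions.* Write

$$
\frac1{R(\lambda)}=1+\sum_j\frac{r_j}{\lambda-y_j},\qquad r_j=\frac1{g'(y_j)},\qquad \pi_{kj}=\frac{r_j}{y_j-z_k}.
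$$

From $1/R(z_k)=0$ and $g(y_j)=-1$ we get

$$
\sum_j\pi_{kj}=1,\qquad \sum_kt_k\pi_{kj}=-r_j,\qquad \sum_kt_k\pi_{kj}\pi_{kl}=-r_j\delta_{jl}.\tag{13}
$$

For the last identity, the sum equals $r_jr_l\,[g(y_l)-g(y_j)]/(y_j-y_l)=0$ when $j\neq l$, and $-r_j^2g'(y_j)$ when $j=l$. Since $z_k\pi_{kj}=y_j\pi_{kj}-r_j$, it follows that

$$
\sum_kt_kz_k\pi_{kj}\pi_{kl}=-r_jy_j\delta_{jl}+r_jr_l .\tag{14}
$$

*Tilted moments.* Differentiating (10) gives

$$
\mathbb E[F\,m_\mu(z_k)]=\Phi\,\hat M_k,\qquad \mathbb E[F\,m_\mu(z_k)m_\mu(z_l)]=\Phi\,(\hat M_k\hat M_l+C_{kl}),
$$

where

$$
\hat M_k=M(z_k)+\int\Big(\frac1R-1\Big)\frac{\alpha(d\lambda)}{\lambda-z_k},\qquad C_{kl}=\int\frac{\alpha(d\lambda)}{(\lambda-z_k)(\lambda-z_l)R^2}.
$$

Put $M_j=M(y_j)$. By (6) and the first identity in (13),

$$
\hat M_k=M(z_k)+\sum_j\pi_{kj}\,[M_j-M(z_k)]=\sum_j\pi_{kj}M_j .
$$

Now $\mathbb E\,\mathcal LF=\Phi\cdot(I+II)$, with

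$$
I=-\sum_kt_k\big[p(\hat M_k)+z_kq(\hat M_k)\big]+\sum_{k,l}t_kt_l\,q(\hat M_k,\hat M_l),
$$

$$
II=-\sum_kt_k(a_2+b_2z_k)C_{kk}+b_2\sum_{k,l}t_kt_lC_{kl}.
$$

*The term $I$.* Each $\hat M_k$ is an affine combination of the $M_j$, and $p,q$ are affine in each argument. So (13) and (14) give

$$
\begin{aligned}
-\sum_kt_kp(\hat M_k)&=\sum_jr_j\,p(M_j),\\
-\sum_kt_kz_kq(\hat M_k)&=\sum_jr_jy_j\,q(M_j)-\sum_{j,l}r_jr_l\,q(M_j,M_l),\\
\sum_{k,l}t_kt_l\,q(\hat M_k,\hat M_l)&=\sum_{j,l}r_jr_l\,q(M_j,M_l).
\end{aligned}
$$

The double sums cancel, and $I=\sum_jr_j[p(M_j)+y_jq(M_j)]$.

*The term $II$.* We have $-\sum_k t_k(\lambda-z_k)^{-2}=g'$ and $-\sum_k t_kz_k(\lambda-z_k)^{-2}=\lambda g'+g$. Hence

$$
II=\int\frac{a_2g'+b_2(\lambda g'+g+g^2)}{R^2}\,d\alpha=\int\Big[(a_2+b_2\lambda)\frac gR\Big]'d\alpha .
$$

Since $g/R=-\sum_jr_j/(\lambda-y_j)$ and $M'(y)=\int(\lambda-y)^{-2}d\alpha$, this equals $\sum_jr_j(a_2+b_2y_j)M'(y_j)$.

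Thus $I+II$ is the sum over $j$ of $r_j$ times the left side of (12) at $y_j$. That expression vanishes in both half-planes, by reflection. ∎

**Remark.** The passage from $(t_k)$ to $(y_k)$ is Jacobi's change to elliptic coordinates, which Sklyanin (1989) used to separate variables in the Gaudin model. Proposition 2.1 shows that the Laplace functional of every gamma process is already separated in these coordinates.

## 3. Properties of Brownian canonical systems

Let $S=\operatorname{diag}(b_0,b_2)$, and let $\xi$ be a Brownian motion with drift in the space of real traceless $2\times2$ matrices. Consider the Stratonovich equation

$$
dU=(z\,\Omega S\,dx+\circ\,d\xi)\,U.\tag{15}
$$

Let $Q$ be its fundamental matrix at $z=0$, so that $Q(0)=I$ and $\det Q=1$. Since $Q^{-1}\Omega=\Omega Q^{T}$, the substitution $U=QX$ turns (15) into the canonical system with Hamiltonian $H=Q^{T}SQ$. The Weyl function and spectral measure of (15) are those of this system. Note that $Q(x)$, acting as a Möbius map, preserves $\mathbb H$.

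**Proposition 3.1.** *If $\Gamma=\int_0^1H\,dx$ is almost surely positive definite, then (15) is almost surely in the limit point case.*

*Proof.* We have $\int_k^{k+1}H=Q(k)^T\Gamma_kQ(k)$, where the $\Gamma_k$ are independent copies of $\Gamma$. The trace of this matrix is at least $2\sqrt{\det\Gamma_k}$, and the sum of these independent, identically distributed positive variables diverges. ∎

We now match the noise to $S$. With $W_1,W_2$ independent standard Brownian motions, take

$$
\xi=\begin{pmatrix}\beta&a_2x\\ \sqrt{2b_0}\,W_1-a_0x&-\beta\end{pmatrix},\qquad 2\beta=\sqrt{2b_2}\,W_2+(a_1-b_2)x .\tag{16}
$$

**Proposition 3.2.** *Let $\xi$ be given by (16) and let $\Gamma$ be almost surely positive definite. Suppose that (12) has a Herglotz solution $M$ with $d=0$ and measure $\alpha$. Then the Weyl function $m$ of (15) has the law of $m_\mu$. In particular the spectral measure is a gamma process with shape $\alpha$.*

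*Proof.* Fix $x>0$ and distinct $z_1,\dots,z_n\in\mathbb H$. Let $\tilde T_x(z)$ send the value of $U_2/U_1$ at $x$ to its value at $0$.

Run backward from $x$, equation (15) is the Stratonovich equation with the opposite sign, driven by $\xi(x)-\xi(x-t)$. This process has the law of $\xi$. So the maps $\tilde T_x(z_k)$ jointly have the law of the time $x$ flow of the Riccati equations, which in Itô form are

$$
d\zeta_k=[p(\zeta_k)+z_kq(\zeta_k)]\,dt-\sqrt{2b_0}\,dW_1+\sqrt{2b_2}\,\zeta_k\,dW_2 .\tag{17}
$$

By (7), solutions started in $\mathbb H^n$ remain there for all time. The coefficients are smooth, so the martingale problem is well posed. The generator is the operator $\mathcal L$ of (11).

Echeverría's theorem [Ethier and Kurtz (1986), Theorem 4.9.17] says that, for such a diffusion, a probability measure annihilating $\mathcal LF$ for all $F\in C_c^\infty$ is invariant. By Proposition 2.2, for $\mu$ independent of $\xi$,

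$$
\big(\tilde T_x(z_k)\,m_\mu(z_k)\big)_{k\le n}\overset{d}{=}\big(m_\mu(z_k)\big)_{k\le n}.
$$

By Proposition 3.1 and (C1), the left side converges almost surely to $(m(z_k))_{k\le n}$ as $x\to\infty$. Hence $m$ and $m_\mu$ have the same law as random holomorphic functions. Stieltjes inversion gives the statement about measures. ∎

The last step is the backward iteration principle described by Diaconis and Freedman (1999).

## 4. Spectral measures, the Markov–Krein identity and gamma processes

We first define the three operators.

*The Schrödinger operator.* For a càdlàg function $w$ on $[0,\infty)$, the equation $-u''+w'u=zu$ means that $u$ and $u^{[1]}=u'-wu$ are locally absolutely continuous and

$$
(u^{[1]})'=-wu'-zu .\tag{18}
$$

The pair $(u,u^{[1]})$ solves a linear system with coefficient matrix

$$
\begin{pmatrix}w&1\\-w^2&-w\end{pmatrix}+z\,\Omega\operatorname{diag}(1,0).
$$

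It reduces to a canonical system as in Section 3. In the limit point case the Weyl function is $m_w=u^{[1]}(0)/u(0)$, where $u$ is the square integrable solution. Denote its measure by $\mu_w$. The operator with $u(0)=0$ is self-adjoint and unitarily equivalent to multiplication by $\lambda$ on $L^2(\mu_w)$. The mass of $\mu_w$ at an eigenvalue is $\psi'(0)^2$, where $\psi$ is the normalized eigenfunction [Eckhardt, Gesztesy, Nichols and Teschl (2013)]. The operator (4) is the case $w=\sqrt2W$.

*The Brox diffusion.* For $\nu\in\mathbb R$ let $V(x)=\sqrt2W(x)-\nu x$. Consider the diffusion on $[0,\infty)$ with generator $e^V\frac d{dx}e^{-V}\frac d{dx}$, reflected at $0$. Its Weyl function is $-u(0)/u'(0)$, where $u\in L^2(e^{-V}dx)$ solves $-e^V(e^{-V}u')'=zu$. This is the resolvent kernel at $(0,0)$.

*The Dirac operator.* This is (15) with $S=I$ and the isotropic noise

$$
\xi^{\circ}=\frac1{\sqrt2}\begin{pmatrix}W_2&W_1\\W_1&-W_2\end{pmatrix}.
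$$

**Theorem 4.1.** *Each of the three spectral measures is a gamma process.*

(i) *For the Schrödinger operator (4), the shape is $N(\lambda)d\lambda$. Thus the spectrum is almost surely pure point, and the pairs $(\lambda_j,\psi_j'(0)^2)$ form a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $N(\lambda)\,d\lambda\;s^{-1}e^{-s}ds$.*

(ii) *For the reflected Brox diffusion, the shape is*

$$
\alpha_\nu(d\lambda)=\max(-\nu,0)\,\delta_0(d\lambda)+\frac{\mathbf 1\{\lambda>0\}\,d\lambda}{\pi^2\lambda\,[J_{|\nu|}^2(2\sqrt\lambda)+Y_{|\nu|}^2(2\sqrt\lambda)]}.
$$

(iii) *For the Dirac operator, the shape is $d\lambda/\pi$. Its spectral function is therefore the classical gamma process with stationary increments.*

*In each case the Weyl function has the law of $m_\mu$, with $M$ as given in the proof.*

*Proof.* (i) The vector $U=(u,u')$ solves (15) and (16) with $(a_0,a_1,a_2)=(0,0,1)$ and $(b_0,b_2)=(1,0)$. The matrix $\Gamma$ is the Gram matrix of two linearly independent solutions, so it is positive definite. Equation (12) reads $M'+M^2+z=0$. It is solved by

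$$
M=A'/A,\qquad A(z)=\mathrm{Ai}(e^{-i\pi/3}z).
$$

The zeros of $A$ lie in the open lower half-plane. Moreover $A$ is a constant multiple of $\mathrm{Bi}(-z)+i\,\mathrm{Ai}(-z)$. The Airy Wronskian $1/\pi$ then gives $\operatorname{Im}M(\lambda)=\pi N(\lambda)>0$ for real $\lambda$.

The Airy asymptotics give $M(z)=i\sqrt z+O(1/|z|)$ uniformly in the closed upper half-plane. By the minimum principle $M$ is Herglotz. It has $d=0$, and it is continuous up to $\mathbb R$, so its measure is $N(\lambda)d\lambda$. Apply Proposition 3.2 and (2).

(ii) The vector $U=e^{-V/2}(-u',u)$ solves (15) and (16) with $(a_0,a_1,a_2)=(1,1-\nu,0)$ and $(b_0,b_2)=(0,1)$. Here $\Gamma$ is a Gram matrix in $L^2((0,1),e^{-V}dx)$, so it is positive definite. With $M=A'/A$, equation (12) becomes $zA''+(1-\nu)A'+A=0$. It is solved by

$$
A(-y)=y^{\nu/2}K_\nu(2\sqrt y),\qquad M(-y)=\frac{K_{\nu-1}(2\sqrt y)}{\sqrt y\,K_\nu(2\sqrt y)},\qquad y>0 .
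$$

For $\nu\ge0$, the formula of Grosswald (1976) and Ismail (1977) states that this ratio equals $\int(\lambda+y)^{-1}\alpha_\nu(d\lambda)$. For $\nu<0$, the identities $K_{-\nu}=K_\nu$ and $K_{|\nu|+1}(r)=K_{|\nu|-1}(r)+2|\nu|K_{|\nu|}(r)/r$ add the term $|\nu|/y$, which is the atom at zero. So $M$ is Herglotz with $d=0$ and measure $\alpha_\nu$, and Proposition 3.2 applies.

(iii) Take (16) with $a_0=a_1=a_2=0$ and $b_0=b_2=1$. Then $\Gamma$ is positive definite, and (12) is solved by $M=i$, whose measure is $d\lambda/\pi$. It remains to show that this noise and $\xi^\circ$ give the same law for $H=Q^TQ$.

In both cases the martingale part of $(\xi+\xi^T)/2$ is $\xi^\circ$, and Itô's formula gives

$$
dH=2\,Q^T(d\xi^\circ)\,Q+Q^T\Lambda Q\,dx .
$$

For $\xi^\circ$ one finds $\Lambda=I+I$. For (16) one finds $\Lambda=\operatorname{diag}(-1,1)+\frac12I+\operatorname{diag}(\frac52,\frac12)$. Both equal $2I$.

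Write $Q=OH^{1/2}$ with $O$ a rotation. By Lévy's characterization, $\tilde\xi=\int O^T(d\xi^\circ)O$ has the law of $\xi^\circ$. So in both cases $dH=2H^{1/2}(d\tilde\xi)H^{1/2}+2H\,dx$ with $H(0)=I$. The coefficients are smooth on the positive definite matrices, so the law of $H$ is determined. ∎

**Remark.** The constant $\sqrt2$ in (4) is a normalization. For the potential $\sigma\dot W+c$ with $\sigma^2=2k^3>0$, scaling replaces the points $(\lambda_j,s_j)$ by $(k^2\lambda_j+c,\,k^3s_j)$. In (iii), the process $H$ is a hyperbolic Brownian motion, a description of Dirac operators that is due to Valkó and Virág (2017).

We now give some consequences. In (ii) and (iii) below, $A(z)=\mathrm{Ai}(e^{\mp i\pi/3}z)$ for $\pm\operatorname{Im}z>0$.

**Corollary 4.1.**

(i) *In each case of Theorem 4.1, let $D$ be a Borel set with $0<\alpha(D)<\infty$. The normalized restriction of the spectral measure to $D$ is a Dirichlet process with shape $\alpha(\cdot\cap D)$. It is independent of the mass of $D$ and of the spectral measure off $D$.*

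(ii) *The Weyl function of (4) satisfies (9) whenever $\operatorname{Re}g\ge0$ on $\mathbb R$.*

(iii) *Let $G(z)$ be the resolvent kernel at $(0,0)$ of $-d^2/dx^2+\sqrt2\,\dot W$ on the whole line. Let $z_1,\dots,z_n$ be nonreal and $\epsilon_k=\operatorname{sign}\operatorname{Im}z_k$. Then*

$$
\mathbb E\prod_{k=1}^nG(z_k)=\prod_{k=1}^n(i\epsilon_k)\int_{(0,\infty)^n}\prod_{k=1}^n\frac{A(y_k)^2}{A(z_k)^2}\,d\tau_1\cdots d\tau_n ,\tag{19}
$$

*where the $y_k$ are defined by (8) with $t_k=-i\epsilon_k\tau_k$.*

(iv) *Let $p_t$ be the transition density of the reflected Brox diffusion with respect to $e^{-V}dx$, in a fixed environment. For $t_k>0$ and $c_k\ge0$,*

$$
\mathbb E\exp\Big\{-\sum_kc_k\,p_{t_k}(0,0)\Big\}=\exp\Big\{-\int\log\Big(1+\sum_kc_ke^{-t_k\lambda}\Big)\alpha_\nu(d\lambda)\Big\}.
$$

*Proof.* Statement (i) is a property of gamma processes, and (ii) is Proposition 2.1. Statement (iv) follows from (1) and $p_t(0,0)=\int e^{-t\lambda}\mu(d\lambda)$.

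For (iii), $G=-1/(m_++m_-)$, where $m_\pm$ are the Weyl functions of the two half-lines. They are independent copies of $m_\mu$. We have

$$
G(z_k)=i\epsilon_k\int_0^\infty\exp\{i\epsilon_k\tau\,(m_++m_-)(z_k)\}\,d\tau .
$$

Choose a bounded interval $D$ with $\alpha(D)>n$. Each $|\operatorname{Im}m_\mu(z_k)|$ is at least a positive constant times $\mu(D)$, and $\mathbb E\,\mu(D)^{-n}<\infty$. So Fubini's theorem applies. Finally $\operatorname{Re}g=\sum_k\tau_k|\operatorname{Im}z_k|/|\lambda-z_k|^2\ge0$, and we apply (9) to $m_+$ and to $m_-$. ∎

For $n=1$, the function $zA^2+A'^2$ is a primitive of $A^2$, so (19) gives $\mathbb EG=M'$. This is the classical formula $N'$ for the density of states. For $\nu>0$, the value at $z=0$ of the Brox Weyl function is the perpetuity $\int_0^\infty e^Vdx$ of Dufresne (1990). Theorem 4.1(ii) thus realizes its representation as a gamma process functional on the space of the Brownian path itself.

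## 5. What is the posterior distribution of a white noise?

The posterior calculus of the gamma process rests on adding atoms to $\mu$. We now describe what this does to the Schrödinger potential.

Let $\mathcal W$ be the set of càdlàg functions $w$ with $w(0)=0$ that are in the limit point case. For real $\lambda$, let $\phi_\lambda$ solve (18) at $z=\lambda$ with $\phi_\lambda(0)=0$ and $\phi_\lambda^{[1]}(0)=1$. For $s\ge0$ define

$$
(\mathcal T_{\lambda,s}w)(x)=w(x)-\frac{2s\,\phi_\lambda(x)^2}{1+s\int_0^x\phi_\lambda^2}.\tag{20}
$$

This is the double commutation transformation of Gel'fand and Levitan [see Gesztesy and Teschl (1996)]. We give the argument in the form needed for rough potentials.

**Proposition 5.1.** *Let $w,w^*\in\mathcal W$ and suppose that $\mu_{w^*}=\mu_w+s\delta_\lambda$ with $s\ge0$. Then $w^*=\mathcal T_{\lambda,s}w$. In particular $w\mapsto\mu_w$ is injective on $\mathcal W$.*

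*Proof.* *Step 1: the normalized Hamiltonian determines the potential locally.* Let $w$ be any càdlàg function. Let $Z=re^{i\vartheta}$ solve (18) at $z=0$ with $Z(0)=1$ and $Z^{[1]}(0)=i$. The Hamiltonian is $r^2$ times the projection on $(\cos\vartheta,\sin\vartheta)$. The Wronskian gives $r>0$ and $\vartheta'=r^{-2}$. In the variable $\tau=\int_0^xr^2$ we therefore have

$$
d\vartheta/d\tau=r^{-4},\qquad dx/d\tau=r^{-2}.
$$

So an initial segment of the normalized Hamiltonian determines the corresponding segment of $Z$. It then determines $w$ there, since (18) gives

$$
w=Z'/Z-i+\int_0^x(Z'/Z)^2\quad\text{almost everywhere.}
$$

*Step 2: $m_w$ has no linear term.* Suppose $m_w=f+dz$ with $d>0$ and $f$ a generalized Herglotz function. Then $m_w$ is the Weyl function of the Hamiltonian that equals $\operatorname{diag}(1,0)$ on $[0,d]$ and continues with the Hamiltonian of $f$. By (C2) this contradicts $\vartheta'>0$.

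It follows that $m_{w^*}=\hat m+\kappa$ for a real constant $\kappa$, where

$$
\hat m(z)=m_w(z)+\frac s{\lambda-z}.
$$

Adding $\kappa$ to a potential subtracts $\kappa$ from its Weyl function. So $\hat m$ is the Weyl function of $w^*+\kappa$.

*Step 3: transforming solutions.* Put $\phi=\phi_\lambda$, $\Delta=1+s\int_0^x\phi^2$ and $\tilde w=\mathcal T_{\lambda,s}w$. For $z\in\mathbb H$, let $u$ solve (18) with $u(0)=1$ and $u^{[1]}(0)=m_w(z)$. Define

$$
\omega=\frac{\phi u^{[1]}-\phi^{[1]}u}{\lambda-z},\qquad \chi=\frac\phi\Delta,\qquad \tilde u=u-s\chi\omega .
$$

Then $\omega'=\phi u$ and $\omega(0)=-1/(\lambda-z)$. For smooth $w$, differentiation shows that $\chi$ and $\tilde u$ solve the equation with potential $\tilde w$, at $\lambda$ and at $z$ respectively. The same holds for càdlàg $w$ by approximation in $L^2_{\rm loc}$, under which the solutions of the first order system converge locally uniformly.

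The initial values are $(0,1)$ for $\chi$ and $(1,\hat m(z))$ for $\tilde u$. Also

$$
|\tilde u|^2=|u|^2-\big(s|\omega|^2/\Delta\big)' .
$$

By (7), $\operatorname{Im}z\int_0^\infty|u|^2\le\operatorname{Im}m_w(z)$. Therefore, for every $x$,

$$
\operatorname{Im}z\int_0^x|\tilde u|^2\le\operatorname{Im}m_w(z)+\frac{s\operatorname{Im}z}{|\lambda-z|^2}=\operatorname{Im}\hat m(z).
$$

*Step 4: identification.* By this inequality and (7), $\hat m=T_xf_x$, where $T_x$ belongs to $\tilde w$ and $f_x$ is a generalized Herglotz function. Follow the Hamiltonian of $\tilde w$ on $[0,x]$ by the Hamiltonian of $f_x$. The resulting system has Weyl function $\hat m$. By (C2) and Step 1, $\tilde w=w^*+\kappa$ on $[0,x)$. Since $x$ is arbitrary and $\tilde w(0)=w^*(0)=0$, we get $\tilde w=w^*$. ∎

The set $\mathcal W$ is Borel in Skorokhod space, and $w\mapsto\mu_w$ is a Borel injection. By the Lusin–Souslin theorem, its range $\mathcal R$ is Borel and its inverse $\mu\mapsto w[\mu]$ is a Borel map.

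**Theorem 5.1.** *Let $w=\sqrt2W$. Choose the eigenfunctions of (4) with $\psi_j'(0)>0$, and put $s_j=\psi_j'(0)^2$ and $\rho(d\lambda,ds)=N(\lambda)d\lambda\,s^{-1}e^{-s}ds$.*

(i) *The Brownian motion $W$ is almost surely a Borel function of the gamma process $\mu_w$.*

(ii) *For $n\ge1$ and measurable $F\ge0$,*

$$
\mathbb E\sum_{j_1,\dots,j_n\ \mathrm{distinct}}F\big((\lambda_{j_i},s_{j_i})_{i\le n},w\big)=\int\mathbb E\,F\big((\lambda_i,s_i)_{i\le n},\mathcal T_{\lambda_n,s_n}\cdots\mathcal T_{\lambda_1,s_1}w\big)\prod_{i=1}^n\rho(d\lambda_i,ds_i).
$$

(iii) *For measurable $F\ge0$,*

$$
\mathbb E\sum_jF(\lambda_j,\psi_j)=\int\mathbb E\,F\Big(\lambda,\ \frac{\sqrt s\,\phi_\lambda}{1+s\int_0^{\,\cdot}\phi_\lambda^2}\Big)\,\rho(d\lambda,ds).
$$

*Proof.* Statement (i) holds because $w=w[\mu_w]$.

By Theorem 4.1(i) and the Mecke formula [Last and Penrose (2018), Chapter 4], the left side of (ii) equals

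$$
\int\mathbb E\,F\Big((\lambda_i,s_i)_{i\le n},\,w\Big[\mu_w+\sum_is_i\delta_{\lambda_i}\Big]\Big)\prod_i\rho(d\lambda_i,ds_i).
$$

The same formula, applied to the indicator of the complement of $\mathcal R$, shows that $\mu_w+\sum_{i\le k}s_i\delta_{\lambda_i}$ lies in $\mathcal R$ almost everywhere, for each $k\le n$. Applying Proposition 5.1 $n$ times gives (ii).

For (iii), note that $\psi_j=\sqrt{s_j}\,\phi_{\lambda_j}$. By Step 3, the solution $\phi_\lambda$ for the potential $\mathcal T_{\lambda,s}w$ is $\chi$. Now use (ii) with $n=1$. ∎

Weighting (ii), for $n=1$, by $s$ gives the disintegration of Lo and Weng (1989). Their posterior, the gamma process with shape $\alpha+\delta_\lambda$, is therefore the spectral measure of $\mathcal T_{\lambda,s}w$ with $s$ an independent standard exponential variable. Statement (iii) builds the eigenfunctions from solutions of an initial value problem, with no conditioning on decay at infinity.

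Tilting also has a meaning for the operator. For bounded $g\ge0$ with compact support, the law of $\mu/(1+g)$ has density $\exp\{-\mu(g)+\int\log(1+g)d\alpha\}$ with respect to that of $\mu$. By (i), this defines a nonsingular transformation of Wiener space that fixes every eigenvalue of (4).

The final result shows that the independence in Theorem 4.1(i) is special to Gaussian noise. Recall that a random measure is *completely random* if it gives independent masses to disjoint sets.

**Theorem 5.2.** *Let $L$ be a real Lévy process. Then $L\in\mathcal W$ almost surely. The spectral measure $\mu_L$ is completely random if and only if $L$ is a Brownian motion with drift, possibly of zero variance.*

*Proof.* The proof of Proposition 3.1 applies to the fundamental matrix of $(u,u')$, with $u'$ the right derivative, because it uses only stationary independent increments. So $L\in\mathcal W$.

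If $L$ is a Brownian motion with drift, then $\mu_L$ is either deterministic or completely random by Theorem 4.1(i) and the remark following it.

Conversely, suppose that $\mu=\mu_L$ is completely random. By Kingman (1967),

$$
\mu=\mu_0+\sum_i\eta_i\delta_{e_i}+\sum_{(\lambda,s)\in\Pi}s\,\delta_\lambda .
$$

Here $\mu_0$ and the points $e_i$ are deterministic, $\Pi$ is a Poisson process, and $\Pi,\eta_1,\eta_2,\dots$ are independent.

Fix $\varepsilon>0$. Let $F(\mu)=1$ if $\mu\in\mathcal R$ and $w[\mu]$ has a jump of absolute size greater than $\varepsilon$ in $(0,1]$. Let $F(\mu)=0$ otherwise. The term subtracted in (20) is continuous. So by Proposition 5.1, $F$ takes the same value at any two elements of $\mathcal R$ that differ by a point mass.

By the Mecke formula, $\mu+s\delta_\lambda\in\mathcal R$ almost surely, for almost every $(\lambda,s)$ under the intensity of $\Pi$. Hence $F(\mu+s\delta_\lambda)-F(\mu)=0$ almost everywhere. The Poincaré inequality for Poisson processes [Last and Penrose (2018), Chapter 18] bounds the conditional variance of $F(\mu)$ given $(\eta_i)$ by the integral of the square of this difference. Thus $F(\mu)$ is almost surely a function of $(\eta_i)$.

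Replacing one $\eta_i$ by an independent copy gives another element of $\mathcal R$, which differs from $\mu$ by a point mass. So $F(\mu)$ is almost surely unchanged when finitely many $\eta_i$ are resampled. By Kolmogorov's zero–one law it is almost surely constant.

On the other hand, if $\Lambda$ is the Lévy measure of $L$, then

$$
\mathbb P\{F(\mu)=1\}=1-\exp\big(-\Lambda\{|y|>\varepsilon\}\big)<1 .
$$

So $\Lambda\{|y|>\varepsilon\}=0$ for every $\varepsilon>0$, and $L$ has no jumps. ∎

## Closing remarks

The argument has three parts. The Markov–Krein identity factorizes at rational test functions. The tilted first and second moments reduce the stationary equation at any number of energies to the single Riccati equation (12). The limit point property then identifies the stationary law with the law of the Weyl function. The only algebraic requirement is that the covariance of the noise in (17) be twice the polarization of the coefficient of $z$.

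The results concern the half-line with the stated boundary conditions. On the whole line it is $-1/G$ whose measure is a gamma process, with shape $2N(\lambda)d\lambda$. We make no such claim for the whole-line spectral measure itself. Theorem 5.2 is restricted to Lévy potentials, and it would be of interest to find all stationary potentials with completely random spectral measures.
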